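# How Far Data Ordering Can Speed Up Clipped SGD under Heavy-Tailed Data: The Role of the Lightest Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ i.i.d. samples have gradients with tail index $\alpha\in(1,2)$ at the population minimizer. For smooth strongly convex losses, Shestakov, Takáč and Gorbunov (2026) bound the optimization error of clipped SGD after $T\ge N$ steps by $N^{2/\alpha-1}/T$. We determine how far this can be improved by choosing the order of the samples in each epoch. The answer depends on a second index $\beta\ge\alpha$, which describes the *lightest* directional tail. In fixed dimension and with an interior minimizer, the best error, for the worst loss and a typical dataset, is of order

$$\min\Big\{\frac1{N^2},\frac{A_N^2}{T^2}\Big\},\qquad A_N=N^{\frac1\alpha\left(2-\alpha-\frac{\alpha-1}{\beta-1}\right)_+},$$

up to a factor $\ln^2N$ at the transition $\beta=1/(2-\alpha)$. The lower bound covers all permutations, all averages of the iterates, all non-increasing step sizes at most $1/(4L)$, and all clipping radii that exceed a stability level and vary by at most a factor of two within each epoch after the first. The upper bound uses no clipping and an order built from the gradients at the empirical minimizer. It is polynomially smaller than the known guarantees for random reshuffling and herding.

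## 1. Introduction

We consider the population and empirical problems

$$\min_{x\in\mathcal X}F(x):=\mathbb E f(x,\xi),\qquad \min_{x\in\mathcal X}F_N(x):=\frac1N\sum_{i=1}^Nf(x,\xi_i),$$

with minimizers $x_\star$ and $\widehat x$. The method of interest is ClipSGD:

$$x^{t+1}=\mathrm{proj}_{\mathcal X}\big(x^t-\gamma_t\,\mathrm{clip}_{\lambda_t}(\nabla f(x^t,\xi_{i_t}))\big),\qquad \mathrm{clip}_\lambda(v):=\min\{1,\lambda/\|v\|\}\,v.\tag{1}$$

Shestakov et al. (2026) analyze (1) conditionally on a dataset drawn from a heavy-tailed law. They show that the empirical second moment of the gradients at $x_\star$ grows as $N^{2/\alpha-1}$. With independent uniform indices $i_t$ and $T\ge N$, their best strongly convex bound is of order $N^{2/\alpha-1}/T$ (their Lemma 3.4).

The simplest way to improve it without changing the update is to visit every sample once per epoch. Guarantees for random reshuffling then give $N^{2/\alpha}/T^2$, up to logarithms. For bounded gradients, a carefully chosen order does much better than a random one, because it keeps the partial sums of the gradients small. Under heavy tails this route seems closed. A single gradient has norm about $N^{1/\alpha}$, so every order has a partial sum as large as those of a random order.

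We show that the error depends on how *long* the partial sums stay large. An outlier can be cancelled quickly only if the dataset contains large gradients pointing the other way. Heavier tails in the opposite direction therefore make optimization faster.

### 1.1. Contributions

- **A lower bound for every order.** We construct a three-dimensional problem with i.i.d. data on which every admissible run of ClipSGD (Definition 3.1) has error $\Omega(\min\{N^{-2},A_N^2/T^2\})$. The order, schedules and averaging weights may all depend on the dataset.
- **Orders that attain it.** In fixed dimension and with an interior minimizer, unclipped SGD matches this bound, up to $\ln^2N$ at one value of $\beta$. For finite $\beta$ and at least $C\ln N$ epochs, the bound proportional to $T^{-2}$ is also reached using only the gradients stored during the preceding epoch.
- **A phase transition.** If $\beta<1/(2-\alpha)$, the optimal rate is $1/T^2$, as for bounded data. If $\beta>1/(2-\alpha)$, the worst-case error stays of order $N^{-2}$ for polynomially many epochs, and admissible clipping cannot shorten this plateau.

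## 2. Related work

**Clipping under heavy tails.** Most guarantees concern a fresh sample at each step (Zhang et al., 2020; Sadiev et al., 2023). Nekrasova et al. (2026) replace moment conditions by tail conditions and prove lower bounds for a fixed clipping level. Fatkhullin et al. (2025) and Liu (2025) analyze projected SGD without clipping. We adopt the fixed-dataset setting of Shestakov et al. (2026).

**Upper bounds for ordered data.** Mishchenko et al. (2020) bound the error of random reshuffling by $\widetilde{\mathcal O}(N\sigma^2/T^2)$, where $\sigma^2$ is the empirical gradient variance at $\widehat x$. See Liu (2026) and Li (2026) for recent developments. Mohtashami et al. (2022) and Lu et al. (2022) relate convergence to partial sums of gradients. The latter obtain $\widetilde{\mathcal O}(1/T^2)$ for bounded gradient differences by herding stale gradients. Their bound uses the largest partial sum, so here it gives no better than $N^{2/\alpha}/T^2$. We borrow the auxiliary trajectory of Mishchenko et al. and the use of stale gradients from Lu et al. The new ingredient is a bound on the *average* partial sum (Lemma C.1).

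**Lower bounds for ordered data.** Safran & Shamir (2020) and Rajput et al. (2020) treat random permutations. The idea of turning oscillation into bias with a piecewise quadratic comes from the latter. Rajput et al. (2022) and Cha et al. (2023) treat arbitrary permutations, and the $\Omega(1/T^2)$ bound of Cha et al. is the closest result to ours. It assumes a constant step size, as do all the lower bounds collected in Table 3 of arXiv:2612.42798. Our bound allows varying step sizes and clipping, holds for typical i.i.d. datasets, and is polynomially larger when $\beta>1/(2-\alpha)$ and $T\ge NA_N$. Unlike Cha et al., we do not track the condition number.

## 3. Main results

**Notation.** Write $f_i=f(\cdot,\xi_i)$, $g=\nabla f(x_\star,\xi)$, $g_i=\nabla f_i(x_\star)$ and $W=N^{1/\alpha}$. A run has $K\ge1$ epochs and $T=KN$ steps. Constants $c,C,N_0$ may depend on the failure probability $\delta$, the law of $g$, the dimension and the parameters below. They do not depend on $N$, on $K$, or otherwise on the loss.

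**Assumption 3.1** (Losses). *For almost every $\xi$, the function $f(\cdot,\xi)$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, and $\nabla F=\mathbb E\nabla f(\cdot,\xi)$.*

**Assumption 3.2** (Domain). *The set $\mathcal X$ is closed and convex, has diameter $\Delta<\infty$, and contains the ball of radius $2\Delta_0>0$ around $x_\star$.*

**Assumption 3.3** (Heaviest tail). *$\mathbb P(\|g\|\ge r)\sim cr^{-\alpha}$ as $r\to\infty$, with $\alpha\in(1,2)$.*

**Assumption 3.4** (Lightest tail). *Let $\beta\in[\alpha,\infty]$ and $\theta=\frac{\alpha-1}{\beta-1}\in[0,1]$. A subspace $\mathcal V$ almost surely contains $\nabla f(x,\xi)-\nabla F(x)$ for all $x$. There are $r_0,p_0>0$ and $B\ge1$ such that, for all unit $u\in\mathcal V$ and $w\ge1$,*

$$\mathbb P\big(\langle u,g\rangle\ge r_0w^\theta,\ \|g\|\le Br_0w^\theta\big)\ge p_0w^{1-\alpha-\theta}.$$

For finite $\beta$, this says that gradients of size about $r$ occur in every direction of $\mathcal V$ with probability $\Omega(r^{-\beta})$. In this case $r_0$ can be increased at will by decreasing $p_0$. Isotropic laws have $\beta=\alpha$.

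The case $\beta=\infty$ requires only non-degeneracy. If $g$ is not supported on a hyperplane, then $\mathbb Eg=0$ implies $\min_{\|u\|=1}\mathbb E\langle u,g\rangle_+>0$, and truncation gives the assumption with $\mathcal V=\mathbb R^d$.

Set $A_N=N^{(2-\alpha-\theta)_+/\alpha}$. Let $\bar A_N=\ln N$ if $\beta=1/(2-\alpha)$, that is, if $\theta=2-\alpha$. Otherwise let $\bar A_N=A_N$.

### 3.1. Lower bound for arbitrary orders

**Definition 3.1.** A run of (1) is *admissible* if:

1. the indices in each epoch form a permutation of $\{1,\dots,N\}$;
2. $1/(4L)\ge\gamma_1\ge\gamma_2\ge\dots>0$;
3. $\lambda_t\in[50L\Delta,\infty]$, and $\lambda_t\le2\lambda_s$ whenever $s,t$ lie in the same epoch other than the first.

Conditions 2 and 3 include the step sizes of Shestakov et al. (2026) and their constant, $\lambda_0t^{1/\alpha_{\rm alg}}$ and $\lambda_0t$ radii at the stability level of their Theorem 3.7. They also include unclipped SGD.

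**Theorem 3.1.** *Fix $\alpha\in(1,2)$, $\beta\in[\alpha,\infty]$ and $\delta\in(0,1)$. There is a law of $\xi\in\mathbb R$ and, for each $N\ge N_0$, a problem in $\mathbb R^3$ with a fixed starting point and the following properties. It has $g=(-\xi,0,0)$ and satisfies Assumptions 3.1–3.4 with parameters independent of $N$. With probability at least $1-\delta$ over the dataset, for every $K$, every admissible run and every $x\in\mathrm{conv}\{x^1,\dots,x^{T+1}\}$,*

$$F_N(x)-F_N(\widehat x)\ge c\min\Big\{\frac1{N^2},\frac{A_N^2}{T^2}\Big\}.$$

The exponent has a short explanation. The largest sample has size $W$. Cancelling it requires opposite samples of size down to $W^\theta$, and takes about $W^{1-\theta}$ steps. Its contribution to the average partial sum is therefore $W^{2-\theta}/N$. Our loss records such excursions in a nonnegative coordinate, so averaging cannot cancel them. Clipping the outlier removes the excursion but leaves a larger bias. The proof is in Appendix B.

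### 3.2. Matching upper bounds

**Theorem 3.2.** *Let Assumptions 3.1–3.4 hold and $N\ge N_0$. Take $\lambda_t=\infty$ and $\gamma_t=\ell/(\mu t+4\ell L)$, where $\ell=\lceil\alpha/(\alpha-1)\rceil$. With probability at least $1-\delta$, one can build two permutations from $\{\nabla f_i(\widehat x)\}$ such that, from any $x^1\in\mathcal X$:*

1. *repeating the first in every epoch gives $F_N(x^{T+1})-F_N(\widehat x)\le C\bar A_N^2/T^2$ for every $K$;*
2. *the second gives $F_N(x^{n+1})-F_N(\widehat x)\le C/N^2$ at a time $n=\lfloor cN\rfloor\le N$.*

The first guarantee can also be obtained without knowing $\widehat x$.

**Theorem 3.3.** *Let Assumptions 3.1–3.4 hold with known parameters and $r_0\ge12L\Delta$, which is no restriction if $\beta<\infty$. There are admissible step sizes and a rule that orders each epoch using only the gradients evaluated in the preceding one, with the following property. For $N\ge N_0$, with probability at least $1-\delta$, unclipped SGD satisfies*

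$$F_N(x^{T+1})-F_N(\widehat x)\le C\bar A_N^2/T^2\qquad\text{for all }K\ge C\ln N.$$

The proofs are in Appendices C and D.

**Comparison to other orders.** The first two rows below are known upper bounds, with logarithms omitted. The last three are tight in the worst case.

| Sampling | Optimization error |
|---|---|
| Independent indices | $N^{2/\alpha-1}/T$ |
| Random reshuffling or herding | $N^{2/\alpha}/T^2$ |
| Best order, $\beta=\infty$ | $\min\{N^{-2},\,N^{4/\alpha-2}/T^2\}$ |
| Best order, $\frac1{2-\alpha}<\beta<\infty$ | $\min\{N^{-2},\,A_N^2/T^2\}$ |
| Best order, $\beta<\frac1{2-\alpha}$ | $1/T^2$ |

The law of $\|g\|$ does not determine the optimal rate. Multiplying $\xi$ by an independent random sign in our example with $\beta=\infty$ leaves that law unchanged, but moves the problem from the third row to the fifth.

For unclipped SGD and $K\ge N^{1/\alpha}$, the next result shows that the gap to random orders is real.

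**Proposition 3.4.** *On the problem and datasets of Theorem 3.1, let each epoch's permutation be uniformly distributed and let $\lambda_t=\infty$. Suppose that the admissible step sizes and the weights of an average $\bar x$ of the iterates are fixed before the permutations are drawn. Then, with the expectation taken over the permutations,*

$$\mathbb E[F_N(\bar x)-F_N(\widehat x)]\ge c\min\{N^{-2},N^{2/\alpha}/T^2\}.$$

## 4. Conclusion

Under Assumptions 3.1–3.4, the worst-case optimization error of admissible ClipSGD with the best order is governed by both the heaviest and the lightest tail. It is attained without clipping, up to a logarithmic gap at the transition. These results concern the empirical objective and the update (1). They do not improve the statistical error of $\widehat x$, and they do not restrict variance-reduced methods. Closing the logarithmic gap and finding the dependence on dimension and condition number remain open.

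## A. Auxiliary facts

**Lemma A.1** (Daniels, 1945). *For i.i.d. real $X_1,\dots,X_N$, with probability at least $1-\delta$, we have $\#\{i:X_i>w\}\le N\,\mathbb P(X_1>w)/\delta$ simultaneously for all $w$.*

**Lemma A.2** (Grinberg & Sevast'yanov, 1980). *Vectors in $\mathbb R^d$ of norm at most $R$ and sum zero can be ordered so that all partial sums have norm at most $dR$.*

**Lemma A.3** (Gnedenko & Kolmogorov, 1968). *If $X_i$ are i.i.d. and centered, and $w^\alpha\mathbb P(\pm X_1>w)$ have finite limits as $w\to\infty$ for some $\alpha\in(1,2)$, then $\sum_{i\le N}X_i/W$ and $\sum_{i\le N}X_i^2/W^2$ are bounded in probability.*

We also use Chebyshev's inequality in the following form: a binomial variable with mean $m$ is below $m/2$ with probability at most $4/m$. Throughout the proofs, $N\ge N_0$ is sufficiently large.

## B. Lower bounds

### B.1. The problem

Let $b=1200$ and $q=(\alpha-1)/(8\alpha)$. For $w\ge b$, set

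$$\mathbb P(\xi>w)=q(b/w)^\alpha,\qquad\mathbb P(\xi<-w)=q'(b/w)^\beta.$$

Here $q'\in(0,q]$ is chosen below, and the left tail is absent if $\beta=\infty$. Each tail contributes at most $b/8$ to the mean in absolute value. We split the remaining mass, which is at least $7/8$, between $\pm b$ so that $\mathbb E\xi=0$. Each atom then has mass at least $3/8$.

Put $\bar\xi=\frac1N\sum_i\xi_i$ and $S_\pm(w)=\sum_i(\pm\xi_i-w)_+$.

**Lemma B.1.** *For a suitable $q'$, there are $C_0,c_0,c_1>0$ such that, with probability at least $1-\delta$:*

- **(D1)** *$\sum_i|\xi_i|\le C_0N$, $\sum_i\xi_i^2\le C_0W^2$, $|\bar\xi|\le C_0W/N$, and at least half of the samples equal $\pm b$;*
- **(D2)** *$\max_i\xi_i\ge c_0W$, and $S_+(5\lambda)-S_-(\lambda/3)\ge c_1W$ for $3b\le\lambda\le c_0W/5$;*
- **(D3)** *$S_-(w)\le C_0Nw^{1-\beta}$ for $w\ge b$.*

*Proof.* Consider the thresholds $w_j=b2^j\le2c_0W$. By Chebyshev's inequality and a geometric sum, each count $\#\{i:\xi_i>2w_j\}$ is at least half its mean, except with total probability $Cc_0^\alpha$. Choose $c_0$ so that this is at most $\delta/3$. Then

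$$S_+(w)\ge cNw^{1-\alpha}\qquad(b\le w\le c_0W).$$

In particular, $\max_i\xi_i\ge c_0W$.

Integrating Lemma A.1 gives $S_-(w)\le Cq'Nw^{1-\beta}$ for all $w\ge b$, with probability at least $1-\delta/3$. These constants do not depend on $q'$. Since $\beta\ge\alpha$, a small $q'$ ensures $S_-(\lambda/3)\le S_+(5\lambda)/2$ in the stated range. As $NW^{1-\alpha}=W$, this proves (D2) and (D3). Lemma A.3 and the law of large numbers give (D1) with probability at least $1-\delta/3$. ∎

Fix such a dataset and let $\rho=C_0W/N\le1/4$. For $x=(a,y,z)$, define $f(x,\xi)=h(x)-\xi a$, where

$$h(x)=\tfrac12\big[a^2+(a-y)^2+z^2\big]+\tfrac12\sum_{\pm}\Big[(\pm(a-y)-z)_+^2+(\pm y-\rho-z)_+^2\Big].$$

Take $\mathcal X=[-1,1]^2\times[-3,3]$ and $x^1=(0,0,1)$.

The Hessian of the quadratic part has eigenvalues in $[1/3,3]$. The other four terms are convex, with smoothness constants $3,3,2,2$. Thus the assumptions hold with $\mu=1/3$, $L=13$, $\Delta=\sqrt{44}$, $x_\star=0$, $r_0=b$, $B=2$, and $\mathcal V$ the first coordinate axis. Moreover, $\|\nabla h\|\le50$ on $\mathcal X$, and admissible radii exceed $3b$. Since $|\bar\xi|\le\rho$, we have $\widehat x=(\bar\xi,\bar\xi,0)$.

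### B.2. The dynamics

Write $x^t=(a_t,y_t,z_t)$ and $\xi_{(t)}=\xi_{i_t}$. Let $\varphi_t\in(0,1]$ be the clipping factor, and define

$$\eta_t=\varphi_t\gamma_t\le\tfrac1{52},\qquad e_t=a_t-y_t,\qquad m_t=(|y_t|-\rho)_+,\qquad s_t=|e_t|+m_t.$$

For $z_t\ge0$,

$$\nabla h(x^t)=\big(a_t+\psi_t,\ \chi_t-\psi_t,\ z_t-(|e_t|-z_t)_+-(m_t-z_t)_+\big),$$

where $\psi_t=e_t+\mathrm{sgn}(e_t)(|e_t|-z_t)_+$ and $\chi_t=\mathrm{sgn}(y_t)(m_t-z_t)_+$. The projection acts coordinatewise. By induction $z_t\in[0,3]$, and

$$z_{t+1}\ge(1-3\eta_t)z_t+\eta_ts_t,\qquad|y_{t+1}-y_t|\le2\eta_ts_t.\tag{2}$$

These inequalities give $5z_{t+1}-m_{t+1}\ge(1-3\eta_t)(5z_t-m_t)+3\eta_t(s_t-m_t)$. Hence

$$m_t\le5z_t\quad\text{for all }t.\tag{3}$$

Before projection, $e_t$ changes by $\eta_t\zeta_t$, where $\zeta_t=\xi_{(t)}-a_t-2\psi_t+\chi_t$. We have

$$|\zeta_t-\xi_{(t)}|\le10,\qquad|\zeta_t-\xi_{(t)}+y_t|\le5s_t.\tag{4}$$

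The gradient norm is within a factor of two of $|\zeta_t|$, so

$$\min\{|\zeta_t|,\lambda_t/2\}\le\varphi_t|\zeta_t|\le\min\{|\zeta_t|,2\lambda_t\}.\tag{5}$$

Also, $\varphi_t\ge1/|\xi_{(t)}|$, and $\varphi_t=1$ when $\xi_{(t)}=\pm b$.

The next lemma shows that a small value of $z$ must be preceded by epochs with nearly constant step sizes.

**Lemma B.2.** *Let $\tau\le T+1$ and $z_\tau\le\varepsilon\le\varepsilon_0/N$, with $\varepsilon_0$ sufficiently small. There are an interval $J=\{t_0,\dots,\tau-1\}$, a family of "regular" epochs and numbers $\bar\gamma_k$, all determined by $\tau$ and the step sizes, such that:*

1. *$D:=\sum_{t\in J}\eta_ts_t\le e^8\varepsilon$. For $t_0\le t\le\tau$, we have $z_t\le e^8\varepsilon$ and $|y_t-y_\tau|\le2D$.*
2. *For $t\in J$, $e_{t+1}$ is the projection of $e_t+\eta_t\zeta_t$ onto an interval containing $[-1/2,1/2]$.*
3. *$D\ge c/T$, with $c$ independent of $\varepsilon_0$.*
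4. *Each regular epoch $k$ lies in $J$ together with both neighbors, and $\gamma_t\in[\bar\gamma_k,2\bar\gamma_k]$ on these three epochs. Moreover,*
$$N\bar\gamma_k\le\frac1{28},\qquad\sum_{k\ \mathrm{regular}}\bar\gamma_k^2\ge\frac1{16NT}.$$

*Proof.* Since $1-3\eta_t\ge e^{-4\gamma_t}$ and $z_1=1$, inequality (2) forces $\sum_{t<\tau}\gamma_t>2$. Choose the largest $t_0$ with $\sum_{t_0<t<\tau}\gamma_t\ge1$. Then $t_0\ge1$ and $\sum_J\gamma_t\le2$. Unrolling (2) proves part 1. By (3), $|y_t|\le1/2$ for $t_0\le t\le\tau$. The projection therefore does not affect $y$, which proves part 2.

For $t_0<t<\tau$, we have $|e_{t-1}|+|e_t|\ge\gamma_t$. Indeed, either the projection acts and $|e_t|\ge1/2$, or (5) gives $|e_t-e_{t-1}|\ge\gamma_{t-1}$. Consequently,

$$\eta_{t-1}|e_{t-1}|+\eta_t|e_t|\ge\frac{\gamma_t^2}{|\xi_{(t-1)}|+|\xi_{(t)}|}.$$

For any interval $I\subseteq J\setminus\{t_0\}$, Cauchy–Schwarz and (D1) now yield

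$$\Big(\sum_{t\in I}\gamma_t\Big)^2\le CD\,(|I|+N).$$

Taking $I=J\setminus\{t_0\}$ proves part 3. If $|I|\le N$, the right side is at most $C\varepsilon_0$, so $\sum_I\gamma_t\le1/28$.

Let $E_1,\dots,E_n$ be the complete epochs in $J\setminus\{t_0\}$, and let $G_k=\sum_{E_k}\gamma_t$. These numbers are non-increasing, are at most $1/28$, and sum to at least $26/28$. Call $k$ regular if $3\le k\le n-2$ and $G_{k-2}\le2G_{k+2}$. Set $\bar\gamma_k=G_{k+2}/N$. Monotonicity gives the claimed range of $\gamma_t$, and $\bar\gamma_k\ge G_k/(2N)$.

The four extreme epochs contribute at most $4/28$ to $\sum G_k$. Every other irregular $k$ has $G_k\le2(G_{k-2}-G_{k+2})$, and these bounds telescope to at most $8/28$. Thus $\sum_{\rm regular}\bar\gamma_k\ge1/(4N)$. Cauchy–Schwarz over at most $K$ epochs completes part 4. ∎

### B.3. Proof of Theorem 3.1

Let $\varepsilon=\varepsilon_0\min\{1/N,A_N/T\}$. We first prove that, for small enough $\varepsilon_0$ and every $\tau\le T+1$,

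$$z_\tau\le\varepsilon\quad\Longrightarrow\quad y_\tau\le\bar\xi-\frac{c_1W}{2N}.\tag{6}$$

If $A_N=1$, parts 1 and 3 of Lemma B.2 show that the premise is impossible. We may therefore assume $\theta<2-\alpha$, so that $A_N=W^{2-\theta}/N$.

Suppose that (6) fails. Fix a regular epoch $E_k$ and put

$$\nu=\min\{c_0,c_1,1\}/20,\qquad\bar\gamma=\bar\gamma_k,\qquad H=\nu\bar\gamma W<1/2.$$

**Step 1: an excursion occurs.** We claim that $|e_t|\ge H$ at some time in $E_k$ or immediately after it.

Otherwise no projection acts during $E_k$, and $\varphi_t\zeta_t=(e_{t+1}-e_t)/\gamma_t$. The sequence $1/\gamma_t$ is non-decreasing and at most $1/\bar\gamma$. Using summation by parts for the second inequality, we obtain

$$|\varphi_t\zeta_t|\le2\nu W\quad(t\in E_k),\qquad\Big|\sum_{E_k}\varphi_t\zeta_t\Big|\le2\nu W.\tag{7}$$

At the largest sample, $\zeta_t\ge c_0W-10>2\nu W$. By (5) and (7), the radius at that step is at most $4\nu W$. Hence $\lambda:=\min_{E_k}\lambda_t$ lies in $[3b,c_0W/5]$.

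A regular epoch is not the first, so all its radii lie in $[\lambda,2\lambda]$. From (4) and (5),

$$\varphi_t\zeta_t\le\zeta_t-(\xi_{(t)}-5\lambda)_++(-\xi_{(t)}-\lambda/3)_+.$$

Summing and using (D2) and (7) gives $\sum_{E_k}\zeta_t\ge(c_1-2\nu)W$. On the other hand, (3), (4) and Lemma B.2 give

$$\sum_{E_k}\zeta_t\le N(\bar\xi-y_\tau)+5NH+CN\varepsilon\le(c_1/2+\nu)W+C.$$

The two bounds contradict each other for large $N$.

**Step 2: the excursion lasts long.** By (D3), there is $r=CW^\theta\ge b$ with $S_-(r)\le\nu W/16$. This constant does not depend on $\varepsilon_0$. We show that

$$\sum_{t\in E_{k-1}\cup E_k\cup E_{k+1}}\eta_t\,\mathbf 1\{|e_t|>H/2\}\ge\frac H{16r}.\tag{8}$$

If $|e_t|>H/2$ throughout one of these epochs, its samples $\pm b$ contribute at least $\bar\gamma N/2$, which suffices.

Otherwise, take the time $t$ from Step 1 and define an interval $I$ as follows.

- If $e_t\ge H$, let $t'>t$ be the first time with $e_{t'}\le H/2$, and set $I=\{t,\dots,t'-1\}$.
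- If $e_t\le-H$, let $t'<t$ be the last time with $e_{t'}\ge-H/2$, and set $I=\{t',\dots,t-1\}$.

In both cases $I$ lies within two of the three epochs, and $|e|>H/2$ at all but at most one of its steps. Across $I$, the quantity $\min\{e,H\}$ falls by at least $H/2$. By part 2 of Lemma B.2, it falls by at most $\eta_j(-\zeta_j)_+$ at step $j$. Since $(-\zeta_j)_+\le2r+(-\xi_{(j)}-r)_+$,

$$\frac H2\le2r\sum_I\eta_j+4\bar\gamma S_-(r)\le2r\sum_I\eta_j+\frac H4.$$

Thus $\sum_I\eta_j\ge H/(8r)$. Removing one step costs at most $2\bar\gamma$, which is at most $H/(16r)$ because $\theta<1$ and $N$ is large. This proves (8).

**Step 3: summing over epochs.** Each step is counted for at most three regular epochs. Therefore,

$$3D\ge\frac{\nu^2W^2}{32r}\sum_{k\ \rm regular}\bar\gamma_k^2\ge\frac{\nu^2W^2}{512\,rNT}=c\,\frac{A_N}T.$$

For small $\varepsilon_0$, this contradicts $D\le e^8\varepsilon$. Hence (6) holds.

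**Step 4: averages.** By (3), every iterate satisfies $y-\bar\xi\le2\rho+5z$. Use this when $z>\varepsilon$, and (6) when $z\le\varepsilon$. Since $\varepsilon\le W/N$, every iterate satisfies

$$y-\bar\xi\le\frac WN\Big(-\frac{c_1}2+C_1\frac z\varepsilon\Big),\qquad C_1=2C_0+5+c_1.$$

This inequality is affine, so it holds on the convex hull of the iterates. Each point of the hull thus has $z\ge c_1\varepsilon/(4C_1)$ or $|y-\bar\xi|\ge c_1W/(4N)$. In either case $\|x-\widehat x\|\ge c\varepsilon$. Strong convexity finishes the proof. ∎

### B.4. Proof of Proposition 3.4

Let $\varepsilon=\varepsilon_0\min\{1/N,W/T\}$. It suffices to prove $\mathbb P(z_\tau>\varepsilon)\ge1/8$ for each $\tau$. The last coordinate of $\bar x$ then has mean at least $\varepsilon/8$, and the claim follows from strong convexity and Jensen's inequality. We may assume $\mathbb P(z_\tau\le\varepsilon)>0$, so Lemma B.2 supplies a deterministic family of regular epochs.

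Let $n=\lfloor c_2N\rfloor$ for a small constant $c_2$. Let $\mathcal G_k$ be the event that the largest sample occurs at a time $t^*$ in the middle third of $E_k$ and that, for every $j\le n$, the $j$ samples immediately before it and the $j$ immediately after it each have sum at most $c_0W/32$ in absolute value.

Given $t^*$, each such sum $\Sigma_j$ is sampled without replacement from the other $N-1$ values. Their mean $\xi'$ is $\mathcal O(W/N)$. Doob's inequality for the martingale $(\Sigma_j-j\xi')/(N-1-j)$ and (D1) give $\mathbb E\max_{j\le n}\Sigma_j^2\le Cc_2W^2$. Hence $\mathbb P(\mathcal G_k)\ge1/4$ for small $c_2$.

On $\mathcal G_k\cap\{z_\tau\le\varepsilon\}$, put $H=c_0\bar\gamma_kW/8$. We claim that

$$D_k:=\sum_{E_k}\gamma_ts_t\ge n\bar\gamma_kH.$$

If not, there are $t_1\in(t^*-n,t^*]$ and $t_2\in(t^*,t^*+n]$ with $|e_{t_1}|,|e_{t_2}|<H$. Summation by parts on each side of $t^*$ gives the first bound below, and (4) gives the second for small $c_2$:

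$$\sum_{t_1\le t<t_2}\gamma_t\xi_{(t)}\ge6H,\qquad\sum_{t_1\le t<t_2}\gamma_t|\zeta_t-\xi_{(t)}|\le4n\bar\gamma_k\rho+6D_k\le2H.$$

All intermediate partial sums of $\gamma_t\zeta_t$ are $\mathcal O(W/N)$, so no projection acts. Then $e_{t_2}-e_{t_1}\ge4H$, a contradiction.

By the reverse Markov inequality, $\sum_k\bar\gamma_k^2\mathbf 1_{\mathcal G_k}\ge\frac18\sum_k\bar\gamma_k^2$ with probability at least $1/8$. On this event, $z_\tau\le\varepsilon$ would imply $D\ge cW/T$, which is impossible for small $\varepsilon_0$. ∎

## C. Ordering heavy-tailed vectors

**Lemma C.1.** *Under Assumptions 3.1–3.4, the following holds with probability at least $1-\delta$. Every family $v_1,\dots,v_N\in\mathcal V$ with $\sum_iv_i=0$ and $\max_i\|v_i-g_i\|\le r_0/4$ has:*

1. *an order whose partial sums satisfy $\frac1N\sum_{t\le N}\|P_t\|\le C\bar A_N$ and $\max_t\|P_t\|\le CW$;*
2. *an order with $\|P_t\|\le C$ for all $t\le cN$.*

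*Proof.* Rescale so that $r_0=1$. By Lemma A.1 applied to $\|g_i\|$, with probability at least $1-\delta/2$ every such family satisfies

$$\#\{i:\|v_i\|\ge w\}\le CNw^{-\alpha}\qquad(w\ge1).\tag{9}$$

In particular, $\max_i\|v_i\|\le CW$.

Call $v_i$ a *$w$-helper* for a unit vector $u\in\mathcal V$ if $\langle u,v_i\rangle\ge w^\theta/2$ and $\|v_i\|\le2Bw^\theta$. Take a finite $1/(4B)$-net of the unit sphere of $\mathcal V$. If $g_i$ satisfies the event of Assumption 3.4 for the net point nearest to $u$, then $v_i$ is a $w$-helper for $u$.

For a given net point and $w$, the number of such indices is below half its mean with probability at most $4w^\alpha/(p_0N)$. Sum this over the net and over $w\in\{1,2,4,\dots\}$ with $w\le c_3W$. For small $c_3$, with probability at least $1-\delta/2$ and for all these $w$,

$$\text{every }u\text{ has at least }\tfrac12p_0Nw^{1-\alpha-\theta}\ \ w\text{-helpers}.\tag{10}$$

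If $\|P\|\ge8B^2w$ and $v$ is a $w$-helper for $-P/\|P\|$, then

$$\|P+v\|\le\|P\|+\frac{\langle P,v\rangle}{\|P\|}+\frac{\|v\|^2}{2\|P\|}\le\|P\|-\frac{w^\theta}4.\tag{11}$$

For part 2, always append an unused $1$-helper for $-P/\|P\|$, where $P$ is the current partial sum and any direction is used if $P=0$. By (10), this is possible for $\lfloor p_0N/2\rfloor$ steps. By (11), $\|P\|\le8B^2+2B$ throughout.

**The order for part 1.** Fix a large constant $R\ge8B^2$. As long as an unused vector has norm at least $R$, perform the following round.

- Append the longest unused vector, called the *leader*.
- While $\|P\|\ge R$, find the dyadic level $w$ with $Rw\le\|P\|<2Rw$, and append an unused $w$-helper for $-P/\|P\|$.

After the last round, apply Lemma A.2 to the remaining vectors together with $P$. Rotate the resulting order cyclically so that $P$ comes first. All remaining partial sums then have norm at most $2dR$.

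**Helpers do not run out.** By (11), a round visits level $w$ only if its leader has norm at least $Rw/2$. For large $R$, this implies $w\le c_3W$. A round spends at most $5Rw^{1-\theta}$ steps at level $w$. By (9), the total number $n_w$ of steps made so far at this level satisfies

$$n_w\le CR^{1-\alpha}Nw^{1-\alpha-\theta},\tag{12}$$

with $C$ independent of $R$.

When a $w$-helper is requested, none has served as a leader, because all leaders so far have norm at least $Rw/2>2Bw^\theta$.

If $\theta>0$, comparing norms shows that a $w$-helper can have been used only at levels $w'\ge(4B)^{-1/\theta}w$. The sum of (12) over these levels is geometric, and is smaller than the supply (10) when $R$ is large.

If $\theta=0$, the notion of helper does not depend on $w$. The supply is at least $p_0N/2$, while the total use is at most $CR^{1-\alpha}N$. Again a large $R$ suffices.

**The partial sums.** Within a round, they have norm at most twice that of the leader, hence at most $CW$. Each one of norm at least $R$ is followed by a helper step. Therefore,

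$$\sum_t\|P_t\|\le2dRN+\sum_w2Rw\,n_w\le CN\Big(1+\sum_{w\le c_3W\ \rm dyadic}w^{2-\alpha-\theta}\Big)\le CN\bar A_N.\qquad∎$$

## D. Optimization bounds

Let $\bar g=\frac1N\sum_ig_i$. Strong convexity gives $\|\widehat x-x_\star\|\le\|\bar g\|/\mu$. By the law of large numbers and Lemma C.1 with $\delta/2$, we may work on an event of probability at least $1-\delta$ on which that lemma holds and

$$\|\widehat x-x_\star\|\le\min\Big\{\Delta_0,\frac{r_0}{4L}\Big\},\qquad\|\bar g\|\le L\Delta,\qquad\sum_i\|\nabla f_i(\widehat x)\|\le CN.$$

Then $\widehat x$ is interior. The vectors $\nabla f_i(\widehat x)$ sum to zero, lie in $\mathcal V$, and satisfy the hypothesis of Lemma C.1. Also, $F_N(x)-F_N(\widehat x)\le\frac L2\|x-\widehat x\|^2$.

Following Mishchenko et al. (2020), define

$$P_t=\sum_{j\le t}\nabla f_{i_j}(\widehat x),\qquad\widetilde x^t=\widehat x-\gamma_tP_{t-1},\qquad d_t=\|x^t-\widetilde x^t\|.$$

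Note that $P_t=0$ at the end of each epoch. The map $x\mapsto x-\gamma_t\nabla f_{i_t}(x)$ is a $(1-\gamma_t\mu)$-contraction. It sends $\widetilde x^t$ to within $\gamma_t^2L\|P_{t-1}\|$ of $\widehat x-\gamma_tP_t$. Thus, whenever $\widetilde x^{t+1}\in\mathcal X$,

$$d_{t+1}\le(1-\gamma_t\mu)d_t+\gamma_t^2L\|P_{t-1}\|+(\gamma_t-\gamma_{t+1})\|P_t\|.\tag{13}$$

**Proof of Theorem 3.2.** Repeat the first order of Lemma C.1. Since $\|P_t\|\le CW$, we have $\widetilde x^t\in\mathcal X$ for $t\ge t_1:=\lceil C'W\rceil$ with a large constant $C'$, and $t_1\le N$. The step sizes satisfy

$$\prod_{j=t}^T(1-\gamma_j\mu)\le C(t/T)^\ell,\qquad\gamma_t^2L+\gamma_t-\gamma_{t+1}\le C/t^2.$$

Unrolling (13) from $t_1$ and using $\ell\ge2$ gives

$$\|x^{T+1}-\widehat x\|=d_{T+1}\le C\Big(\frac WT\Big)^\ell+\frac C{T^2}\sum_{t\le T}\|P_t\|\le\frac{C\bar A_N}T.$$

The last step uses $W\le T^{1/\alpha}$ and $\ell(1-1/\alpha)\ge1$.

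For the second order, $\|P_t\|\le C$ up to time $n=\lfloor cN\rfloor$. The same calculation with a constant $t_1$ gives $d_{n+1}\le C/N$. Also $\|\widetilde x^{n+1}-\widehat x\|\le C/N$, which proves part 2. ∎

**Proof of Theorem 3.3.** Let $\kappa=L/\mu$. Throughout epoch $k$, use the step size $\gamma_{(k)}=\nu_k/(NL)$, where

$$\nu_k=\min\Big\{\nu_0,\frac{8\kappa}{(k-K_0)_+}\Big\},\qquad K_0=\Big\lceil\frac{4\kappa}{\nu_0}\ln N\Big\rceil.$$

Choose the constant $\nu_0\le1/(16\kappa)$ small enough that $\widetilde x^t\in\mathcal X$ for all $t$. This is possible because $\|P_t\|\le CN$ for every order.

The first epoch has an arbitrary order. Let $u_i$ be the gradient evaluated for sample $i$ in epoch $k$, and let $\bar u$ be their mean. Order epoch $k+1$ by applying part 1 of Lemma C.1 to $v_i=\mathrm{proj}_{\mathcal V}(u_i-\bar u)$. The lemma applies because $\|v_i-g_i\|\le2L\Delta+\|\bar g\|\le r_0/4$.

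Let $R_k$ be the distance to $\widehat x$ at the start of epoch $k$, and let $p_k$ be the mean of $\|P_t\|$ over that epoch. Abbreviate $\gamma=\gamma_{(k)}$ and $\nu=\nu_k$. The last term of (13) vanishes, since the step size changes only when $P_t=0$. Hence

$$R_{k+1}\le\Big(1-\frac\nu{2\kappa}\Big)R_k+\gamma\nu p_k,\qquad\frac1N\sum_{t\in\text{epoch }k}\|x^t-\widehat x\|\le R_k+2\gamma p_k.$$

By smoothness, $\sum_i\|v_i-\nabla f_i(\widehat x)\|\le2LN(R_k+2\gamma p_k)$. It follows that

$$p_{k+1}\le C\bar A_N+2\nu R_k/\gamma+4\nu p_k.$$

For $\Phi_k=R_k+2\gamma_{(k)}\nu_kp_k$, these inequalities and the monotonicity of the step sizes give

$$\Phi_{k+1}\le\Big(1-\frac\nu{2\kappa}+4\nu^2\Big)R_k+(1+8\nu)\gamma\nu p_k+\frac{C\nu^2\bar A_N}N\le\Big(1-\frac\nu{4\kappa}\Big)\Phi_k+\frac{C\nu^2\bar A_N}N.$$

Since $\Phi_1\le C$, we have $\Phi_k\le C\bar A_N/N$ when the constant phase ends. Afterwards, with $j=k-K_0$, the recursion reads

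$$\Phi_{k+1}\le(1-2/j)\Phi_k+\frac{C\bar A_N}{Nj^2}.$$

Induction yields $\Phi_k\le C\bar A_N/(Nj)$. For $K\ge2K_0$, this gives $\|x^{T+1}-\widehat x\|\le C\bar A_N/T$. ∎
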